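\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algcompatible}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Fourth-Power Law for Power Homotopy\\ in Zeroth-Order Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power-smoothing methods such as GS-PowerHP maximize $f:\R^d\to\R$ by weighting Gaussian samples with $e^{Nf}$ while the Gaussian moves and shrinks. Suppose that, for every power $N$, the density proportional to $e^{Nf}$ is within relative entropy $\log M$ of some isotropic Gaussian. Then $M$ is the natural sample size for a user who is told all these Gaussians. We determine the cost of global optimization when only the first one is known.

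We give a power homotopy that finds an $\varepsilon$-optimal point with $M^4\,\mathrm{poly}(d)\,\tilde O(\log(1/\varepsilon))$ evaluations whenever $\log M=O(d)$. The objective need not be continuous, and its level sets need not be connected. We also prove that no algorithm achieves an exponent smaller than $4$. If the Gaussians may have condition number $\kappa$, the optimal exponent is exactly $4\kappa$. If their covariances are unrestricted, the optimal cost is $\exp(M^{2+o(1)})$, again up to a polynomial in $d$. Finally, normalized methods with a fixed smoothing radius need $\varepsilon^{-\Omega(1)}$ evaluations even for constant $M$.
\end{abstract}

\section{Introduction}
A zeroth-order method searches for the maximum of $f:\R^d\to\R$ using function values alone. Homotopy methods do so by climbing a smoothed version of $f$ while the smoothing radius decreases \cite{Hazan,Iwakiri}. Xu's GS-PowerOpt \cite{PowerOpt} smooths the power transform instead, which gives the surrogate
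\[
F_{N,\sigma}(\mu)=\E_{x\sim\cN(\mu,\sigma^2I)}[e^{Nf(x)}].
\]
GS-PowerHP \cite{PowerHP} combines this surrogate with a geometrically decaying $\sigma$.

The complexity bounds for these two methods count the iterations until $\|\nabla F_{N,\sigma}\|$ is small. Subtracting a large constant from $f$ makes this gradient small everywhere without changing the problem. The bounds therefore do not say how many evaluations a power homotopy needs to reach the global maximum, or whether another method could use fewer.

There is a natural yardstick for these questions. Let $\pi_N\propto e^{Nf}$. Representing $\pi_N$ by weighted samples from a Gaussian $\gamma$ takes about $e^{\KL(\pi_N\|\gamma)}$ samples, provided that the log-likelihood ratio is concentrated \cite{CD}. Suppose that the best Gaussian makes this number at most $M=e^R$ at every power. An algorithm is not given these Gaussians and must find each one from the previous one. The danger is that it follows one part of $\pi_N$ while the mass moves to a region that it never samples. We show that this danger can always be removed, and we find the exact price.

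\textbf{Contributions.}
\begin{enumerate}
\item We give a power homotopy that reaches the global maximum with $M^{4\kappa}\,\mathrm{poly}(d)\,\tilde O(\log(1/\varepsilon))$ evaluations when $R=O(d)$ (Theorem~\ref{thm:upper}). Here $\kappa$ is a fixed bound on the condition numbers of the Gaussians, so the isotropic cost is $M^4$. No convexity, smoothness or isoperimetry is assumed.
\item We prove that the exponent $4\kappa$ is optimal among all randomized algorithms (Theorem~\ref{thm:lower}).
\item For unrestricted covariances, we show that the price is $\exp(M^{2+o(1)})$ (Corollary~\ref{cor:summary}).
\item We prove that a fixed radius is exponentially slower in the number of digits of accuracy (Proposition~\ref{prop:fixed}). This gives a query-complexity form to the main thesis of \cite{PowerHP}.
\end{enumerate}

\textbf{Novelty.} The main new tool is Theorem~\ref{thm:cover}. A Gaussian fitted to \emph{any} half of $\pi_N$, however biased, covers more than half of $\pi_N$ with likelihood ratio about $M^{4\kappa}$. Mass that was missed is thus recovered, and errors do not accumulate along the homotopy.

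\section{Related Works}
Several recent papers prove global convergence of exponentially weighted Gaussian sampling. Xu \cite{Prog} increases $N$ while decreasing $\sigma$, and Jang et al.\ \cite{Jang} allow other kernels and transforms. Yi et al.\ \cite{Yi} anneal both parameters under local strong convexity and a tail condition. Fornasier et al.\ \cite{Fornasier} treat consensus schemes at sufficiently large powers. Luo, Xu and Rabitz \cite{Luo} obtain linear convergence for objectives lying between two quadratics, with a sample-size bound at least exponential in $d$. To our knowledge, none of these guarantees has a matching lower bound. Polynomial bounds are known for uniformly small perturbations of convex functions \cite{Belloni,RL}. Our class allows arbitrarily large perturbations on most of the space.

The parts of our algorithm are classical. Fitting a Gaussian to weighted samples is the cross-entropy method \cite{Rubinstein}. The closest scheme is that of Hu and Hu \cite{Hu}, who project annealed Boltzmann distributions onto an exponential family and prove asymptotic convergence. Capping the weights is due to Ionides \cite{Ionides} and Koblents and M\'iguez \cite{KM}. Beh, Shadmi and Simatos \cite{Beh} use relative entropy to obtain polynomial sample sizes for cross-entropy estimation of events whose probability is bounded below. Our proofs also use a Pythagorean inequality for information projections \cite{CM} and the familiar device of hiding the optimum in a random direction, as in \cite{RL}.

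\section{Analysis on the Role of the Sampling Gaussian}
\subsection{The Cost with Hindsight}
Throughout, $d\ge2$, $f$ is measurable, and $f^*$ is its essential supremum. We identify distributions with their densities. A point $x$ is \emph{$\varepsilon$-optimal} if $f(x)\ge f^*-\varepsilon$. Let $R\ge0$ and $\kappa\in[1,\infty]$.

\begin{assumption}\label{ass}
For every $N\ge1$, $Z_N:=\int e^{Nf}$ is finite, and $\pi_N:=e^{Nf}/Z_N$ satisfies $\KL(\pi_N\|\gamma_N)\le R$ for some Gaussian $\gamma_N$ whose covariance has condition number at most $\kappa$. Moreover, $\gamma_1=\cN(0,I)$.
\end{assumption}

We write $\cF(R,\kappa)$ for this class. The last condition fixes the starting point and the units. The other $\gamma_N$ are unknown, and their means need not be the maximizer.

\begin{remark}[Examples]\label{rmk:ex}
Suppose that $f(x)\le-\frac12\|x-y\|^2$ and $Z_N\ge p\,(2\pi/N)^{d/2}$ for all $N\ge1$. Then $\pi_N\le\cN(y,I/N)/p$. Since $\|\E_{\pi_1}x-y\|^2\le2\KL(\pi_1\|\cN(y,I))$, it follows that
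\[
f\in\cF\big(2\log(1/p)+\|y\|^2,\,1\big).
\]
For instance, $f$ may equal the quadratic on an arbitrary measurable set of rays from $y$ containing $1\%$ of all directions, and take arbitrary smaller values elsewhere.

Every objective lying between two strictly concave quadratics with a common apex belongs to some $\cF(R,1)$. For separable non-quadratic objectives such as Rastrigin's function, however, $R$ grows linearly with $d$.
\end{remark}

\subsection{A Fit to One Half Covers More Than Half}
The first step bounds a R\'enyi divergence by the relative entropy in the opposite direction.

\begin{lemma}\label{lem:renyi}
Let $k\ge1$ and $\lambda=1/(2k-1)$. If $\gamma$ and $q$ are Gaussians with $\mathrm{Cov}(q)\succeq\mathrm{Cov}(\gamma)/k$, then
\[
\int\gamma^{1+\lambda}q^{-\lambda}\le e^{(1+\lambda)\KL(q\|\gamma)}.
\]
\end{lemma}

\begin{theorem}[Coverage]\label{thm:cover}
Let $\gamma,q,k$ be as in Lemma~\ref{lem:renyi}, and let $\pi$ be a positive density with $\KL(\pi\|\gamma)\le R$. Suppose that a function $0\le p\le\pi$ of mass $v$ satisfies
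\begin{equation}\label{eq:fit}
\int p\log\frac q\gamma\ \ge\ v\,\KL(q\|\gamma)-1 .
\end{equation}
Then, for every $h\in(0,v]$,
\[
\pi\Big\{\log\frac\pi q>\frac{2k(R+3)}h\Big\}\le h .
\]
\end{theorem}

Condition (\ref{eq:fit}) holds when $q$ matches the first two moments of $p/v$, so it can be met without knowing $\gamma$. A homotopy that sees mass $v$ at one step sees mass $1-h$ at the next. To continue, it needs both $h\le v$ and $v<1-h$. The best choice is $h\approx v\approx\frac12$, which gives the exponent $4kR$.

\subsection{The Limitation of a Fixed Radius}
A \emph{fixed-radius method} chooses one $\sigma$ and draws its $t$-th nonempty batch from $\cN(\mu_t,\sigma^2I)$. The next center may depend arbitrarily on past samples and on differences of function values within past batches. The output is any one of the centers or samples. GS-PowerOpt with the normalized update used in \cite{PowerHP} is such a method, for every power, population size and learning-rate schedule.

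\begin{proposition}\label{prop:fixed}
Let $\varepsilon\le\frac12$. If a fixed-radius method draws $Q$ samples and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every $f\in\cF(2,1)$, then $Q+1\ge c_d\,\varepsilon^{-d/(2d+4)}$, where $c_d>0$ depends only on $d$.
\end{proposition}

\section{The Proposed Method: Capped Power Homotopy}
Like GS-PowerHP, Algorithm~\ref{alg} moves its center toward a power-weighted average of the samples. It also increases the power, divides each weight by the sampling density, caps the largest weights, and reads the radius from the data. For $\kappa<\infty$, set
\begin{gather*}
\theta=\frac1{8(R+3)},\qquad A=6R+3d,\qquad k=(1+\theta)\kappa,\qquad \Lambda=2k\,e^{6+6R/d},\\
L=1+\frac{2\log\Lambda}{\log(1+\theta)},\qquad W=L\,e^{4\kappa(R+4)},\qquad \rho=k\Lambda\big(2d+3\log(W/\theta)\big),\\
T=\big\lceil(A/\theta)\log(28A^2/\varepsilon)\big\rceil,\qquad K=\lceil6nW\rceil .
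\end{gather*}
The integer $n$ is specified in Theorem~\ref{thm:upper}. For a symmetric matrix $S$, let $[S]_a$ be obtained by moving each eigenvalue to the nearest point of $[a,ka]$.

\begin{algorithm}[h]
\caption{Capped power homotopy for $\max_x f(x)$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mu_0=0$, $\sigma_0=1$ and $q_0=\cN(0,I)$.
\FOR{$t=0$ to $T$}
\STATE Set $N_t=e^{\theta t/A}$ and sample $x_1,\dots,x_K$ independently from $q_t$.
\STATE Set $w_i=e^{N_tf(x_i)}/q_t(x_i)$ if $\|x_i-\mu_t\|^2\le\rho\sigma_t^2$, and $w_i=0$ otherwise.
\STATE Set $u_i=\min\{w_i/c,1\}$ for the largest $c$ with $\sum_iu_i=n$. Stop if there is none.
\STATE Set $\mu_{t+1}=\frac1n\sum_iu_ix_i$ and $\hat S=\frac1n\sum_iu_i(x_i-\mu_{t+1})(x_i-\mu_{t+1})^\top$.
\STATE Set $\sigma_{t+1}^2=\tr\hat S/d$. If $\kappa=1$, replace $\hat S$ by $\sigma_{t+1}^2I$.
\STATE Let $q_{t+1}$ be the uniform mixture of $\cN(\mu_{t+1},[\hat S]_a)$ over the integer powers $a$ of $1+\theta$ in $[\sigma_{t+1}^2/\Lambda,\ \Lambda\sigma_{t+1}^2]$.
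\ENDFOR
\STATE \textbf{Return} the best point evaluated.
\end{algorithmic}
\end{algorithm}

For $\kappa=\infty$, we take $q_{t+1}=\cN(\mu_{t+1},\hat S)$, $k=2e^{2R+5}$ and $W=e^{2k(R+3)/\theta}$. In Step~4 we then keep the samples whose squared Mahalanobis distance under $q_t$ is at most $2d+3\log(W/\theta)$.

\begin{remark}
The capped weights depend only on differences of values within a batch, as in Proposition~\ref{prop:fixed}. The proof shows that $\sigma_{t+1}^2$ stays within a bounded factor of the variance of $\gamma_{N_t}$ when $\kappa<\infty$. On the objectives of Remark~\ref{rmk:ex}, the radius therefore decays geometrically. For $\kappa=1$, no covariance matrix needs to be formed.
\end{remark}

\section{Convergence Analysis}
We first show that Algorithm~\ref{alg} reaches the global maximum, and then that its exponent cannot be improved. All proofs are in the appendix.

\subsection{Convergence to the Global Maximum of $f$}
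Assumption~\ref{ass} alone controls both the speed of the path $N\mapsto\pi_N$ and its endpoint.

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass}, for $1\le N\le N'$,
\[
\|\pi_{N'}-\pi_N\|_1\le A\log(N'/N)\qquad\text{and}\qquad\pi_N\{f\ge f^*-28A^2/N\}\ge\tfrac34 .
\]
\end{lemma}

Put $\omega=d\,e^{R/d}$, so that $\omega=O(d)$ when $R=O(d)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\varepsilon,\delta\in(0,\frac14)$, $f\in\cF(R,\kappa)$ and $E=\log(1/\varepsilon)\cdot\log\big(\log(1/\varepsilon)/\delta\big)$.
\begin{enumerate}
\item Let $\kappa<\infty$. There are constants $C_0,C$, depending only on $\kappa$, such that Algorithm~\ref{alg} with $n=\lceil\omega^{C_0}\log(T/\delta)\rceil$ returns an $\varepsilon$-optimal point with probability at least $1-\delta$. The number of evaluations is at most
\[
e^{4\kappa R}\,\omega^C E .
\]
\item Let $\kappa=\infty$. The same holds with absolute constants, $n=\lceil(dW)^{C_0}\log(T/\delta)\rceil$, and at most $\exp\big(C(R+3)^2e^{2R}\big)\,d^CE$ evaluations.
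\end{enumerate}
\end{theorem}

\subsection{Optimality}
Let $Q(R,\kappa)$ be the least number of queries with which some randomized algorithm returns a $(1/d)$-optimal point, with probability at least $2/3$, on every $f\in\cF(R,\kappa)$. Queries may be adaptive and computation is unrestricted.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $R\ge1$.
\begin{enumerate}
\item If $8\kappa R\le d$, then $Q(R,\kappa)+1\ge c_\kappa R^{-2\kappa}\exp(4\kappa R-16\kappa^2R^2/d)$, where $c_\kappa>0$ depends only on $\kappa$.
\item If $e^{2R}\le d$, then $Q(R,\infty)+1\ge c\exp(c\,e^{2R})$ for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

The two theorems together give the following summary.

\begin{corollary}\label{cor:summary}
Let $M=e^R$, fix $\kappa<\infty$, and let $d\to\infty$.
\begin{enumerate}
\item If $1\le R\le\sqrt d$, then $Q(R,\kappa)+1$ equals $M^{4\kappa}$ up to a factor polynomial in $d$.
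\item If $R/\log d\to\infty$ and $R/d\to0$, then $Q(R,\kappa)=M^{4\kappa+o(1)}$.
\item If $\log d\le M^2\le d$, then $Q(R,\infty)=\exp(M^{2+o(1)})$.
\end{enumerate}
In particular, $\cF(R,\kappa)$ has polynomial query complexity exactly when $R=O(\log d)$.
\end{corollary}

\section{Conclusion}
If a good Gaussian exists at every power, a power homotopy can track these Gaussians to the global maximum. The price is the fourth power of the hindsight sample size in the isotropic case, and it grows to an exponential when the covariance is unrestricted. The guarantee is for Algorithm~\ref{alg}; we do not claim it for the uncorrected weights of GS-PowerHP. The exact exponent when $R$ is proportional to $d$ remains open.

\begin{thebibliography}{99}\small
\bibitem{Beh} J. Beh, Y. Shadmi, F. Simatos. Insight from the Kullback--Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. \emph{Ann. Appl. Probab.}, 2025.
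\bibitem{Belloni} A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
\bibitem{CD} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{CM} I. Csisz\'ar, F. Mat\'u\v{s}. Information projections revisited. \emph{IEEE Trans. Inf. Theory} 49, 2003.
\bibitem{Fornasier} M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.
\bibitem{Hazan} E. Hazan, K. Y. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. ICML, 2016.
\bibitem{Hu} J. Hu, P. Hu. Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization. \emph{Naval Res. Logist.} 58, 2011.
\bibitem{Ionides} E. L. Ionides. Truncated importance sampling. \emph{J. Comput. Graph. Statist.} 17, 2008.
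\bibitem{Iwakiri} H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.
\bibitem{Jang} K. Jang, T. Cho, J. Zhang, P. Xu, K. Lee. Probabilistic smoothing with ratio-monotone transforms for global optimization. arXiv:2605.27316.
\bibitem{KM} E. Koblents, J. M\'iguez. A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models. \emph{Stat. Comput.} 25, 2015.
\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{Luo} X. Luo, X. Xu, H. A. Rabitz. Asymptotic proximal point methods: finding the global minima with linear convergence for a class of multiple minima problems. arXiv:2004.02210.
\bibitem{RL} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
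\bibitem{Rubinstein} R. Y. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. \emph{Methodol. Comput. Appl. Probab.} 1, 1999.
\bibitem{PowerOpt} C. Xu. Global optimization with a power-transformed objective and Gaussian smoothing. ICML, 2025.
\bibitem{PowerHP} C. Xu. Power homotopy for zeroth-order non-convex optimizations. arXiv:2511.13592.
\bibitem{Prog} C. Xu. Progressive power homotopy for non-convex optimization. arXiv:2601.15915.
\bibitem{Yi} Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
\end{thebibliography}

\appendix
\section{Appendix: Proof Details}
We use one elementary fact repeatedly. Since $x_+\le e^{x-1}$,
\begin{equation}\label{eq:plus}
\E e^X\le1\quad\Longrightarrow\quad\E X_+\le1/e .
\end{equation}
In particular, if $\psi=\log(\pi/\gamma)$ and $\KL(\pi\|\gamma)\le R$, then $\E_\pi\psi_-\le1/e$ and $\E_\pi\psi_+\le R+1/e$.

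\subsection{The Coverage Theorem}
\begin{proof}[Proof of Lemma~\ref{lem:renyi}]
After an affine change of variables, $\gamma=\cN(0,I)$ and $q$ has diagonal covariance. Both sides factor over coordinates, so it suffices to take $q=\cN(y,s)$ on $\R$ with $s\ge1/k$. Put $r=(1+\lambda)s-\lambda$. Since $1+\lambda=2k\lambda$, we have $r\ge\lambda$. Completing the square gives
\[
\log\int\gamma^{1+\lambda}q^{-\lambda}=G(s)+\frac\lambda r\cdot\frac{(1+\lambda)y^2}2,\qquad G(s)=\frac{1+\lambda}2\log s-\frac12\log r .
\]
Here $G(1)=0$ and $G'(s)=\frac\lambda r\cdot\frac{1+\lambda}2(1-\frac1s)$. As $0<\lambda/r\le1$ on $[1/k,\infty)$, integrating from $1$ in either direction gives $G(s)\le\frac{1+\lambda}2(s-1-\log s)$. Finally, $\KL(q\|\gamma)=\frac12(s-1-\log s+y^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Expectations are under $\pi$. Put $D=\KL(q\|\gamma)$, $\Gamma=2k(R+3)/h$, and
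\[
\psi=\log\frac\pi\gamma,\qquad\varphi=\log\frac\pi q,\qquad\chi=\frac\varphi{2k}-\psi-D .
\]
Because $(1+\lambda)/(2k)=\lambda$, the powers of $\pi$ cancel in
\[
\E e^{(1+\lambda)\chi}=e^{-(1+\lambda)D}\int\gamma^{1+\lambda}q^{-\lambda}\le1 .
\]
Hence $\E e^\chi\le1$. By (\ref{eq:plus}), each of $\E\chi_+$, $\E\psi_-$ and $\E\varphi_-$ is at most $1/e$.

Suppose that $\pi\{\varphi>\Gamma\}>h$. Let $\alpha=p/\pi$, and let $\beta$ be the multiple of $\mathbf 1\{\varphi>\Gamma\}$ with $\E\beta=h$. Both functions take values in $[0,1]$. Since $\psi=\varphi+\log(q/\gamma)$, condition (\ref{eq:fit}) gives
\[
\E[\alpha\psi]\ge\E[\alpha\varphi]+vD-1\ge\Gamma\,\E[\alpha\beta]-\tfrac1e+vD-1 .
\]
Since $\psi=\varphi/(2k)-D-\chi$, we also have
\[
\E[(1-\alpha)\beta\psi]\ge\frac\Gamma{2k}\E[(1-\alpha)\beta]-hD-\tfrac1e .
\]
Finally, $\E[(1-\alpha)(1-\beta)\psi]\ge-1/e$. Adding the three inequalities yields
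\[
R\ge\E\psi\ge\frac{\Gamma h}{2k}+(v-h)D-1-\frac3e\ge R+2-\frac3e>R,
\]
which is a contradiction.
\end{proof}

\subsection{The Upper Bound}
\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $\E_N$ for expectation under $\pi_N$. Let $\gamma_N=\cN(m,\Sigma)$ and $Y=\frac12(x-m)^\top\Sigma^{-1}(x-m)$. Since $\E_{\gamma_N}e^{Y/2}=2^{d/2}$, the variational formula for relative entropy gives $\E_NY\le2R+d$. With $\psi=\log(\pi_N/\gamma_N)$, the function $Nf$ equals $\psi-Y$ up to a constant, and $\E_N|\psi|\le R+1$. Therefore
\begin{equation}\label{eq:mad}
N\,\E_N|f-\E_Nf|\le2(3R+d+1)\le A .
\end{equation}
Integrating $\partial_N\pi_N=(f-\E_Nf)\pi_N$ proves the first claim.

By (\ref{eq:mad}), the set $U_N=\{|f-\E_Nf|\le4A/N\}$ has $\pi_N$-mass at least $\frac34$. For $N'=Ne^{1/(2A)}$, the first claim gives $\pi_N(U_{N'})\ge\frac12$. The two sets intersect, so $\E_{N'}f\le\E_Nf+8A/N$. Summing along this geometric sequence of powers shows that all the resulting means are at most $\E_Nf+24A^2/N$.

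These means have limit inferior at least $f^*$. Indeed, for $s<s'<f^*$,
\[
\pi_{N'}\{f\le s\}\le\frac{e^{(N'-1)s}Z_1}{e^{N's'}\,\mathrm{vol}\{f>s'\}}\to0\qquad(N'\to\infty),
\]
so $U_{N'}$ eventually meets $\{f>s\}$. Thus $f^*\le\E_Nf+24A^2/N$, and $f\ge f^*-28A^2/N$ on $U_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, case $\kappa<\infty$]
Constants $C$ depend only on $\kappa$. Note that $R\le\omega$, and that $A$, $1/\theta$, $\Lambda$, $L$, $\rho$ and $W^{1/d}$ are all at most $\omega^C$. We prove by induction that
\begin{equation}\label{eq:inv}
\int\min\{\pi_{N_t},Wq_t\}\ge\tfrac12 ,
\end{equation}
with conditional failure probability at most $\delta/(2T)$ per step. For $t=0$, Markov's inequality gives $\pi_1\{\pi_1>Wq_0\}\le(R+1)/\log W\le\frac14$.

Assume (\ref{eq:inv}) and condition on the past. Write $\pi=\pi_{N_t}$ and $\gamma=\gamma_{N_t}=\cN(m,\Sigma)$. Let $a$ be the largest integer power of $1+\theta$ not exceeding $\lambda_{\min}(\Sigma)$. Then $aI\preceq\Sigma\preceq kaI$.

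\emph{Part (1): the visible mass.}
Dividing all weights by $Z_{N_t}$ does not change the $u_i$. We may therefore take $w=(\pi/q_t)\mathbf 1_B$, where $B=\{\|x-\mu_t\|^2\le\rho\sigma_t^2\}$. For $c\in[W,14W]$, define
\[
u_c=\min\{w/c,1\},\qquad p_c=c\,u_cq_t=\min\{\pi,cq_t\}\mathbf 1_B,\qquad v_c=\int p_c,\qquad P_c=p_c/v_c .
\]
Each component of $q_t$ has mean $\mu_t$ and covariance between $(\sigma_t^2/\Lambda)I$ and $k\Lambda\sigma_t^2I$. The tail bound $\Pr(\chi_d^2\ge2d+3s)\le e^{-s}$, a consequence of \cite[Lemma~1]{LM}, gives $q_t(B^{\mathsf c})\le\theta/W$. Hence $v_c\ge\frac12-\theta>\frac13$.

\emph{Part (2): its moments.}
Let $\bar\mu$ and $S$ be the mean and covariance of $P_c$, and let $\tau=\tr S/d$. Since $p_c\le\pi$,
\begin{equation}\label{eq:klP}
\KL(P_c\|\gamma)\le\log\frac1{v_c}+\frac{R+1}{v_c}\le3R+5 .
\end{equation}
Gaussians maximize entropy for a given covariance, so $\KL(\cN(\bar\mu,S)\|\gamma)\le\KL(P_c\|\gamma)$. With $\bar s=\tr(\Sigma^{-1}S)/d$, this implies
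\[
d(\bar s-1-\log\bar s)+(\bar\mu-m)^\top\Sigma^{-1}(\bar\mu-m)\le6R+10 .
\]
Thus $|\log\bar s|\le6+6R/d$. As $a\bar s\le\tau\le ka\bar s$, we obtain
\begin{equation}\label{eq:scale}
2\tau/\Lambda\le a\le\Lambda\tau/2,\qquad\|\bar\mu-m\|^2\le(6R+10)ka .
\end{equation}
Moreover, $P_c\le42Wq_t\le42W(2\pi\sigma_t^2/\Lambda)^{-d/2}$, while the entropy of $P_c$ is at most $\frac d2\log(2\pi e\tau)$. (In these two expressions, $2\pi$ is the numerical constant.) Hence
\begin{equation}\label{eq:tau}
\tau\ge\frac{\sigma_t^2}{e\Lambda(42W)^{2/d}}\ge\omega^{-C}\sigma_t^2 .
\end{equation}

\emph{Part (3): sampling error.}
Let $z=(x-\mu_t)/(\sqrt\rho\,\sigma_t)$, and let $g$ be a monomial in $z$ of degree at most two. Then $|g|\le1$ on $B$. We have $0\le u_c\le1$ and $V_c:=K\,\E_{q_t}u_c=Kv_c/c\ge n/7$. For $\xi\le\frac14$, Bernstein's inequality gives
\[
\Pr\Big(\Big|\sum_iu_c(x_i)g(x_i)-V_c\,\E_{P_c}g\Big|>\xi V_c\Big)\le2e^{-\xi^2n/28}.
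\]
Take a union bound over $g$ and over a grid of $O(1/\xi)$ values of $c$ that contains both endpoints and has consecutive ratios at most $1+\xi$. For $\xi=\omega^{-C}$ and $C_0$ large enough, the total failure probability is at most $\delta/(2T)$.

Outside this event, the cap chosen in Step~5 lies in $[W,14W]$, because $V_W\ge2n$ and $V_{14W}\le n/2$. Let $c$ now denote this cap, and put $\hat P=\frac1n\sum_iu_i\delta_{x_i}$. Moving $c$ to a neighboring grid point changes $u_c$ pointwise by a factor of at most $1+\xi$. Therefore
\begin{equation}\label{eq:mom}
|\E_{\hat P}g-\E_{P_c}g|=O(\xi)\quad\text{for every such }g .
\end{equation}

\emph{Part (4): the new Gaussian.}
By (\ref{eq:tau}) and (\ref{eq:mom}), a sufficiently small $\xi=\omega^{-C}$ gives $\sigma_{t+1}^2\in[\tau/2,2\tau]$. By (\ref{eq:scale}), the Gaussian $q=\cN(\mu_{t+1},[\hat S]_a)$ is then one of the at most $L$ components of $q_{t+1}$. Its covariance is at least $aI\succeq\Sigma/k$.

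The function $\log(q/\gamma)$ is quadratic, and $\hat P$ and $q$ have the same mean. Hence
\begin{equation}\label{eq:pyth}
\E_{\hat P}\log\frac q\gamma-\KL(q\|\gamma)=\tfrac12\tr\Big(\big(\Sigma^{-1}-[\hat S]_a^{-1}\big)\big(\hat S-[\hat S]_a\big)\Big)\ge0 .
\end{equation}
To see the sign, use an eigenbasis of $\hat S$. The diagonal entries of $\Sigma^{-1}$ lie in $[1/(ka),1/a]$. Both factors are therefore nonnegative on the diagonal where an eigenvalue was lowered, and both are nonpositive where it was raised. If $\kappa=1$, the first factor is a scalar matrix, so the replacement in Step~7 does not affect (\ref{eq:pyth}).

Both $\mu_{t+1}$ and $\bar\mu$ lie in $B$. Together with (\ref{eq:scale}) and (\ref{eq:tau}), this shows that the nonconstant coefficients of $\log(q/\gamma)$, as a polynomial in $z$, are at most $\omega^C$ in absolute value. This bound does not depend on $\xi$. For sufficiently small $\xi=\omega^{-C'}$, (\ref{eq:mom}) and (\ref{eq:pyth}) give $\E_{P_c}\log(q/\gamma)\ge\KL(q\|\gamma)-1$. So $p_c$ satisfies (\ref{eq:fit}).

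Apply Theorem~\ref{thm:cover} with $h=\frac12-\theta$. Since
\[
\frac{2k(R+3)}h=4\kappa(R+3)\frac{1+\theta}{1-2\theta}\le4\kappa(R+3)(1+4\theta)\le4\kappa(R+4)
\]
and $q_{t+1}\ge q/L$, we get $\int\min\{\pi,Wq_{t+1}\}\ge\frac12+\theta$. By Lemma~\ref{lem:path}, $\|\pi_{N_{t+1}}-\pi\|_1\le\theta$. This proves (\ref{eq:inv}) for $t+1$.

\emph{Part (5): the output.}
By Lemma~\ref{lem:path}, the $\varepsilon$-optimal points have $\pi_{N_T}$-mass at least $\frac34$. By (\ref{eq:inv}), they have $q_T$-mass at least $1/(4W)$. The last batch misses them with probability at most $e^{-K/(4W)}\le\delta/2$. The number of evaluations is $(T+1)K\le e^{4\kappa R}\omega^CE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, case $\kappa=\infty$]
We follow the same steps with the invariant $\int\min\{\pi_{N_t},Wq_t\}\ge1-2\theta$. It holds at $t=0$ because $(R+1)/\log W\le\theta$. Use affine coordinates in which $q_t$ is standard.

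Part (1) now gives $v_c\ge1-3\theta$, so the first inequality of (\ref{eq:klP}) gives $\KL(P_c\|\gamma)\le R+2$. Every eigenvalue $s$ of $\Sigma^{-1}S$ then satisfies $s-1-\log s\le2R+4$. Thus
\[
e^{-2R-5}\,\Sigma\preceq S\preceq(4R+10)\Sigma,\qquad(\bar\mu-m)^\top\Sigma^{-1}(\bar\mu-m)\le2R+4 .
\]
Since $P_c\le42Wq_t$, every one-dimensional marginal of $P_c$ has density at most $42W$. Hence $S\succeq W^{-C}I$.

Run Part (3) with $\xi=(dW)^{-C'}$. For large $C'$, it gives $\hat S\succeq S/2\succeq\Sigma/k$. The bounds above show that the nonconstant coefficients of $\log(q_{t+1}/\gamma)$ are at most $(dW)^C$ in absolute value. The left side of (\ref{eq:pyth}) is now zero, so (\ref{eq:fit}) follows as before. Theorem~\ref{thm:cover} with $h=\theta$ and Lemma~\ref{lem:path} restore the invariant. Part (5) is unchanged, and $\log W=O((R+3)^2e^{2R})$.
\end{proof}

\subsection{The Lower Bounds}
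\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\ell\in[4,\sqrt d]$, $s\in(0,1]$ and a finite $k\in[1,\kappa]$. Put $b=\log(12/s)$. For a unit vector $u$, write $x=au+x_\perp$ with $x_\perp\perp u$, and define
\[
H_u=\{|a-\ell|\le s,\ \|x_\perp\|^2\le d\},\qquad
f_u(x)=\begin{cases}b-\frac12\|x-\ell u\|^2,&x\in H_u,\\[2pt]-\frac12\|x\|^2,&x\notin H_u.\end{cases}
\]

\emph{Part (1): every power is close to a Gaussian.}
For $N>0$, let $g_0=\cN(0,I/N)$ and $g_1=\cN(\ell u,I/N)$. Put $P_0=g_0(H_u^{\mathsf c})\ge\frac12$ and $P_1=g_1(H_u)$. Then
\[
\pi_N=\frac{1-h}{P_0}\,g_0\mathbf 1_{H_u^{\mathsf c}}+\frac h{P_1}\,g_1\mathbf 1_{H_u},\qquad h=\frac{e^{Nb}P_1}{P_0+e^{Nb}P_1}.
\]
If $N\ge1$, then $P_1\ge s/3$, so $1-h\le\frac14e^{-(N-1)b}\le1/(4N)$. If $N<1$, then $h/P_1\le2e^b$. In both cases,
\begin{equation}\label{eq:h}
Nh(1-h)\le\tfrac14,\qquad h/P_1\le24/s .
\end{equation}
Take $\gamma=\cN\big(h\ell u,\ (I+(k-1)uu^\top)/N\big)$. The coordinates orthogonal to $u$ cancel in the likelihood ratios, and
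\begin{align*}
\log(g_0/\gamma)&\le\tfrac12\log k+\frac{Nh^2\ell^2}{2k}-\frac{Nh\ell}k\,a,\\
\log(g_1/\gamma)&\le\tfrac12\log k+\frac{N(1-h)^2\ell^2}{2k}+\frac{N(1-h)\ell}k(a-\ell).
\end{align*}
The last term of the second line has mean zero under $g_1$ conditioned on $H_u$. The last term of the first line, under $g_0$ conditioned on $H_u^{\mathsf c}$, has mean at most
\[
2N\ell\,\E_{g_0}[a\mathbf 1\{a\ge\ell-1\}]\le\sqrt N\,\ell\,e^{-N(\ell-1)^2/2}\le1 .
\]
Averaging the two lines and using (\ref{eq:h}) gives
\begin{equation}\label{eq:R}
\KL(\pi_N\|\gamma)\le\frac{\ell^2}{8k}+\frac12\log k+\log\frac1s+5=:R' .
\end{equation}
At $N=\ell^{-2}$, we use $\log(g_1/g_0)=N\ell^2/2+N\ell(a-\ell)$ to get $\KL(\pi_N\|g_0)\le\log(48/s)+\frac12\le R'$. Hence the rescaled objective $\tilde f_u(x)=f_u(\ell x)/\ell^2$ belongs to $\cF(R',\kappa)$.

\emph{Part (2): the optimum is hidden.}
We have $\tilde f_u^*=b/\ell^2>1/d$, whereas $\tilde f_u\le0$ outside $H_u/\ell$. A successful output must therefore lie in $H_u/\ell$.

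Let $u$ be uniform on the sphere, and put $y=(\ell-s)^2\le d$. A fixed $x$ lies in $H_u$ only if $\sin^2\angle(x,u)\le(1+y/d)^{-1}$. This squared sine has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose distribution function at $r$ is at most $r^{(d-1)/2}$. Thus
\[
\Pr(x\in H_u)\le(1+y/d)^{-(d-1)/2}\le\exp\Big(-\frac y2+\frac{y^2}{4d}+\frac12\Big).
\]
Fix the random bits of an algorithm making $Q$ queries, and run it on $-\frac12\|x\|^2$. Its queries and output are $Q+1$ points independent of $u$. If all of them miss $H_u/\ell$, the run on $\tilde f_u$ is identical and fails. Success probability $2/3$ therefore requires
\begin{equation}\label{eq:Q}
Q+1\ge\tfrac23\exp\Big(\frac y2-\frac{y^2}{4d}-\frac12\Big).
\end{equation}

\emph{Part (3): the parameters.}
For the first claim, take $k=\kappa$, $s=1/\ell$ and $\ell^2=8\kappa(R-7-\log\kappa-\frac12\log R)$. Then $R'\le R$ and $\ell^2-2\le y\le8\kappa R$. For the second claim, take $\ell=e^{R-6}$, $k=\ell^2$ and $s=1$. Again $R'\le R$. In each case (\ref{eq:Q}) gives the stated bound. If these choices do not give $\ell\ge4$, then $R$ is bounded by a constant, and the claim holds after decreasing $c_\kappa$ or $c$.
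\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Put $D=\sqrt{1+1/d}$, $r=\sqrt{2\varepsilon}$ and $\eta=r^{d/(d+2)}$. We use objectives $f_y=-\frac12v_y^2$, where $\|y\|\le1$ and $\|x-y\|\le v_y(x)\le D\|x-y\|$. They belong to $\cF(2,1)$ by Remark~\ref{rmk:ex} with $p=e^{-1/2}$. Every $\varepsilon$-optimal point is within $r$ of $y$. It suffices to show that, for a suitable random $y$, the success probability is at most $C_d(Q+1)\eta$.

\emph{Case $\sigma\ge\eta$.} Take $y$ uniform in the ball of radius $\varrho=\sqrt{r\eta}$ about the origin. Let $v_y(x)$ be the point of $[\|x-y\|,D\|x-y\|]$ nearest to $\sqrt D\|x\|$. Then $f_y(x)=-\frac D2\|x\|^2$ whenever $\|x\|\ge C_d\varrho$.

Run the method on this quadratic. Each sample falls in the ball $\|x\|<C_d\varrho$ with probability $O_d((\varrho/\sigma)^d)=O_d(\eta)$. Each center or sample is within $r$ of $y$ with probability at most $(r/\varrho)^d=\eta$. If none of these events occurs, the run on $f_y$ is identical and fails.

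\emph{Case $\sigma<\eta$.} Take $y$ uniform in the unit ball, and let $v_y(x)=D^{\lceil\log_D\|x-y\|\rceil}$, with $v_y(y)=0$. Run the method with all observed differences set to zero. This run is independent of $y$.

A sample $x$ at distance $s$ from its center $\mu$ can have $f_y(x)\ne f_y(\mu)$ only if $\big|\|y-\mu\|-D^j\big|\le s$ for some integer $j$. These shells cover volume $O_d(s)$ in the unit ball. This is trivial for $s>1$. For $s\le1$, the shells with $D^j\le s$ lie in a ball of radius $2s$. Those with $s<D^j\le4$ have volumes $O_d(sD^{j(d-1)})$, which sum to $O_d(s)$. Only $O_d(1)$ larger shells meet the unit ball, each in volume $O_d(s)$.

Since $\E s\le\sigma\sqrt d$, the run on $f_y$ differs from the zero run with probability $O_d(Q\eta)$. Each point of the zero run is within $r$ of $y$ with probability at most $r^d\le\eta$. This completes the proof.
\end{proof}

\end{document}
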